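# Optimal Approximation Ratios for Edge Caching of Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Mixture-of-Experts (MoE) model that does not fit on a mobile device can be served by caching its experts on edge servers. Under Top-$K$ routing, the resulting latency reduction is neither submodular nor supermodular. Chen, Chen, and Huang gave the approximation ratio $(1-\kappa_g^{\max})/2$ for this problem, where $\kappa_g^{\max}$ is a supermodular curvature measured along the run of their algorithm. We give a polynomial-time algorithm with ratio $(1-1/e)\frac{K(1-\kappa)}{K-\kappa}-\varepsilon$, where $\kappa$ is a curvature of the instance itself. The factor $1-1/e$ disappears when the number of servers is fixed. The same algorithm attains $(1-\tau)\frac{2(1-\kappa_g^{\max})}{2-\kappa_g^{\max}}-\varepsilon$, where $\tau$ is the ratio of edge latency to cloud latency. For a remote cloud, this is two to four times the earlier bound, and for symmetric links it raises the constant $1/4$ to $2/3$. Under the Small-Set Expansion Hypothesis, the first two ratios are optimal for every $K\ge2$ and every curvature, and the third is optimal as $\tau\to0$.

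**Index Terms**—Edge AI, mixture-of-experts, expert caching, approximation algorithms, hardness of approximation.

## I. Introduction

Many large language models use the MoE architecture, in which a router selects $K$ experts per layer for each token. Computation per token stays small, but the full set of experts is often too large for a phone. In the SlimCaching framework of Chen, Chen, and Huang [1], a device keeps a few experts, edge servers cache others, and the cloud supplies the rest.

The placement problem differs from classical content caching because experts on the same node share one transmission of the input. The value of caching an expert therefore depends on where its partners are. The algorithm of [1] fills the servers one at a time and ignores this interaction within each server. Theorem 1 of [1] gives it the ratio $(1-\kappa_g^{\max})/2$, or $1-\kappa_g^{\max}$ for one server. No hardness result accompanies these bounds, which leaves a basic question: *What fraction of the optimal latency reduction can an efficient placement algorithm guarantee?*

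We answer this question in terms of the function
$$\gamma_K(\kappa)=\frac{K(1-\kappa)}{K-\kappa}.$$
Our contributions are the following.

- We show that a submodular function approximates the latency reduction within the factor $\gamma_K(\kappa)$. The curvature $\kappa$ is at most the worst value that the curvature of [1] can take over placements of the earlier servers.
- We obtain the ratio $(1-1/e)\gamma_K(\kappa)-\varepsilon$ for arbitrary expert sizes and any number of servers, and $\gamma_K(\kappa)-\varepsilon$ for a fixed number of servers. In the exact parameter of [1], we obtain $(1-\tau)\gamma_2(\kappa_g^{\max})-\varepsilon$, which improves on [1] whenever $\tau<1/2$.
- For symmetric links, we obtain $\frac{4(1-\tau)}{3(2-\tau)}-\varepsilon$ when experts have equal sizes, when they are sufficiently small, or when the number of servers is fixed.
- We prove matching hardness results under the Small-Set Expansion Hypothesis (SSEH). In particular, the loss $1-1/e$ from coordinating servers and the loss $\gamma_K(\kappa)$ from co-activation must be paid together.

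Section II discusses earlier work, and Section III recalls the model. Section IV characterizes the objective. Section V gives the algorithms, Section VI the hardness results, and Section VII concludes. Full proofs are in the appendices.

## II. Related Works

1) *Expert placement:* To our knowledge, [1] has the best previous guarantee for this problem. Later studies place experts on GPUs [2] or satellites [3], or allocate GPUs to experts over time [4], under different objectives. We use the model of [1], but none of its theorems.

2) *Caching and assignment:* For $K=1$, the problem is a distributed caching problem [5]. Fleischer *et al.* [6] obtained the ratio $1-1/e$ for it through separable assignment. We apply their algorithm, knapsack approximation schemes [7], [8], and standard rounding methods [9], [10] to a surrogate objective. Bounding a non-submodular function between submodular ones is known as sandwich approximation [11]. Our contribution is a surrogate whose loss is provably unavoidable.

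3) *Curvature:* Bai and Bilmes [12] studied supermodular curvature and showed that $1-\kappa$ cannot be beaten for general functions given by a value oracle; see also [13]. We exceed this bound because a request involves at most $K$ experts.

4) *Hardness:* We combine the partition form of SSEH [14], [15] with Feige's coverage instances [16], [17]. The cyclic shifts in our reduction follow an idea used for submodular welfare by Khot *et al.* [18].

## III. System Model

### A. Expert Caching Model

There are edge servers $\mathcal N=\{1,\dots,N\}$ with capacities $Q_n\ge0$, and a cloud $\mathrm C$ that holds every expert. There are $E$ experts in all, and expert $i$ has size $b_i>0$. A placement $X$ is a set of pairs $(i,n)$, and $Y_i=\{n:(i,n)\in X\}$. It is feasible if $\sum_{i:n\in Y_i}b_i\le Q_n$ for every $n$. Let $\mathcal N_i=\{n:b_i\le Q_n\}$.

A *request* $q$ consists of a user, a layer of a model $m$, and a set of $K_m$ activated experts. Its weight $w_q$ is its probability divided by the number of users. Let $R_q$ be the activated experts that are missing from the user's device, and let $k_q=|R_q|\le K:=\max_mK_m$. Requests with $k_q=0$ are discarded. The user's associated server $n_q$ is the *home* of $q$. The input lists the requests of positive weight.

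### B. Per-token Inference Latency

A node $n$ that executes $j\ge1$ experts of $q$ contributes latency $f_{qn}+jc_{qn}$. Here $f_{qn}\ge0$ covers sending the input and computing, and $c_{qn}\ge0$ covers returning one output. In the notation of [1],
$$(f_{qn},c_{qn})=\begin{cases}(T^{\rm CP}_{{\rm E},m},\ 0),&n=n_q,\\ (T_{n_q,n,m}+T^{\rm CP}_{{\rm E},m},\ T_{n,n_q,m}),&n\in\mathcal N\setminus\{n_q\},\\ (T_{n_q,{\rm C},m}+T^{\rm CP}_{{\rm C},m},\ T_{{\rm C},n_q,m}),&n={\rm C}.\end{cases}$$

Routing also follows [1]. Experts cached at the home run there, and experts cached at no edge server run in the cloud. The others are assigned to edge servers that hold them so as to minimize the total latency. The wireless latency does not depend on $X$.

If $j_n$ experts run at server $n$, the reduction relative to empty caches is
$$r_q(X)=f_{q\rm C}\,\mathbb I(Y_i\ne\emptyset\ \ \forall i\in R_q)+\sum_{n\in\mathcal N:\,j_n>0}\big[j_n(c_{q\rm C}-c_{qn})-f_{qn}\big].\tag{1}$$

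Let $\tau$ be the least number such that $f_{qn}+c_{qn}\le\tau c_{q\rm C}$ for all $q$ and all $n\in\mathcal N$. The setting of [1], in which the cloud is much slower than the edge, corresponds to small $\tau$.

## IV. Problem Formulation and Characterization

### A. Problem Formulation

The expert caching problem of [1] is
$$\mathcal P1:\quad\max_{X\text{ feasible}}\ F(X)=\sum_qw_q\,r_q(X).$$
Let $X^*$ be an optimal placement. For $k_q\ge2$, define
$$a_{qn}=c_{q\rm C}-c_{qn}-f_{qn},\qquad h_{qn}=c_{q\rm C}-c_{qn}+f_{q\rm C}.$$
These are the gains from the first and the last expert of $R_q$ placed on server $n$ in an otherwise empty network. For $k_q=1$, set $a_{qn}=h_{qn}=f_{q\rm C}+c_{q\rm C}-f_{qn}-c_{qn}$.

As in [1], caching is taken to be beneficial. Precisely, we assume $a_{qn}\ge0$ throughout: one expert placed in an empty network slows down no request.

### B. Problem Characterization

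If all of $R_q$ runs at server $n$, the gain per expert is
$$s_{qn}=c_{q\rm C}-c_{qn}+(f_{q\rm C}-f_{qn})/k_q.$$
With a maximum over the empty set read as zero, define
$$G_i(Y)=\sum_{q:\,i\in R_q}w_q\max_{n\in Y}a_{qn},\qquad G(X)=\sum_iG_i(Y_i).$$
Define $H_i$ and $H$ in the same way from $h_{qn}$, and $S$ from $s_{qn}$. The function $G$ is monotone and submodular, and it has no interaction between different experts.

**Definition 1** (Instance Curvature). The curvature $\kappa$ is the least number in $[0,1]$ such that $G_i(Y)\ge(1-\kappa)H_i(Y)$ for all $i$ and all $Y\subseteq\mathcal N_i$.

Thus $1-\kappa$ is at least the smallest ratio $a_{qn}/h_{qn}$, and $\kappa=0$ when $K=1$. Our algorithms do not need to know $\kappa$.

**Proposition 1.** Every placement satisfies
$$G(X)\le F(X)\le S(X)\le\tfrac1KG(X)+\big(1-\tfrac1K\big)H(X).$$
Every feasible placement therefore satisfies $G(X)\ge\gamma_K(\kappa)F(X)$.

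*Proof:* The lower bound charges each expert the full fixed latency of its server. The upper bound charges it a $1/k_q$ share. See Appendix A. ∎

We next relate $\kappa$ to the parameter of [1]. Let $V_n$ be the set of all pairs $(i,n)$, and write $F(z\mid W)=F(W\cup\{z\})-F(W)$. For a feasible placement $W$ on servers $1,\dots,n-1$, let $\kappa_n(W)$ be the least number in $[0,1]$ such that
$$F(z\mid W)\ge(1-\kappa_n(W))\,F\big(z\mid W\cup(V_n\setminus\{z\})\big)\tag{2}$$
for all $z\in V_n$ that belong to models with $K_m>1$. Set $\kappa_n(W)=1$ if there is no such number. Then $\kappa_g^{\max}=\max_n\kappa_n(W_n)$, where $W_n$ is the placement that the algorithm of [1] makes on the first $n-1$ servers.

**Proposition 2.** We have $\kappa\le\max_{n,W}\kappa_n(W)$. In particular, $\kappa\le\kappa_g^{\max}$ when $N=1$.

*Proof:* We add the copies of one expert in server order and apply (2) at each step. See Appendix B. ∎

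## V. Proposed Algorithms

### A. General Case

*1) Algorithm design:* By Proposition 1, it suffices to find a placement with large $G$. Let $a_q^0$ and $h_q^0$ be the values that $a_{qn}$ and $h_{qn}$ would take if $f_{qn}=c_{qn}=0$.

> **Algorithm 1: Surrogate-Based Expert Caching**
>
> 1. Maximize $G$ within the factor $1-1/e-\varepsilon$ as a separable assignment problem. Call the result $X^{(1)}$.
> 2. If $N$ is fixed, maximize $G$ within the factor $1-\varepsilon$ as a multiple-choice knapsack problem with $N$ constraints. Call the result $X^{(2)}$.
> 3. Give expert $i$ the profit $p_i=\sum_{q:i\in R_q}w_qa_q^0$. Solve the resulting multiple knapsack problem, with at most one copy per expert, within the factor $1-\varepsilon$. Call the result $X^{(3)}$.
> 4. Return the candidate $\hat X$ with the largest value of $G$.

*2) Computational complexity:* Appendix C implements each step in polynomial time for fixed $\varepsilon$. Step 2 solves at most $(2^NE)^{\lceil N/\varepsilon\rceil}$ linear programs. Only Step 1 is randomized. The algorithm never evaluates $F$, so $K$ may be part of the input.

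*3) Approximation guarantee:* The following is our main result.

**Theorem 1.** For every fixed $\varepsilon>0$, Algorithm 1 returns a feasible placement $\hat X$ with the following properties.

(a) For any number of servers,
$$\mathbb E\,F(\hat X)\ge\Big[\Big(1-\frac1e\Big)\frac{K(1-\kappa)}{K-\kappa}-\varepsilon\Big]F(X^*).$$

(b) For a fixed number of servers,
$$F(\hat X)\ge\Big[\frac{K(1-\kappa)}{K-\kappa}-\varepsilon\Big]F(X^*).$$

(c) For any number of servers, any $K$, and $\tau\le1$,
$$F(\hat X)\ge\Big[(1-\tau)\frac{2(1-\kappa_g^{\max})}{2-\kappa_g^{\max}}-\varepsilon\Big]F(X^*).$$

*Proof:* Each bound holds for the $G$-value of one candidate. See Appendix C. ∎

### B. Special Case: Symmetric Links

Proposition 6 of [1] considers symmetric links with negligible computing latency. We call an instance *symmetric* if $f_{qn}=c_{qn}$ for all $q$ and all $n\in\mathcal N\cup\{\rm C\}$. Define
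$$\rho(\tau)=\frac{4(1-\tau)}{3(2-\tau)},\qquad\beta=\max\{b_i/Q_n:n\in\mathcal N_i\}.$$

**Theorem 2.** On symmetric instances with $\tau\le1$ and any $K$, the following ratios are achievable in polynomial time:

(a) $\frac23(1-\tau)-\varepsilon$, with no further assumption;

(b) $\rho(\tau)-\varepsilon$, if $N$ is fixed;

(c) $(1-2\beta)\rho(\tau)$ in expectation for any $N$, and $\rho(\tau)$ in expectation if all experts have the same size.

*Proof:* Parts (a) and (b) use Algorithm 1. Part (c) rounds a linear program so that the probability of caching each expert somewhere is preserved. See Appendix D. ∎

## VI. Inapproximability Results

### A. Matching Hardness

SSEH [14] states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish. In the first, some vertex set of volume $\delta$ in a given graph has edge expansion at most $\eta$. In the second, every such set has expansion at least $1-\eta$. We first turn SSEH into a statement about expert activations.

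**Lemma 1.** Assume SSEH, and fix $K\ge2$ and a rational $\eta\in(0,1/3)$. There is an integer $D$ with $Q:=(1+\eta)K/D\le\eta$ for which the following problem is NP-hard. The input is a set $\Omega$, an integer $L$, and an explicit distribution of $K$-element sets $R\subseteq\Omega$ with $0<\Pr[i\in R]\le1/L$ for all $i\in\Omega$. Write
$$\|Z\|=|Z|/L,\qquad\pi(Z)=\mathbb E\binom{|R\cap Z|}{2}.$$
The task is to distinguish two cases.

- *Yes:* There are disjoint sets $\Omega_1,\dots,\Omega_D$ with $\|\Omega_t\|\le Q$ and $\Pr[R\subseteq\Omega_t]\ge(1-\eta)/D$ for every $t$.
- *No:* $\pi(Z)\le\eta Q$ whenever $\|Z\|\le2Q$.

*Proof:* A request consists of $K$ random neighbors of a random vertex. See Appendix E. ∎

**Theorem 3.** Assume SSEH. Fix $K\ge2$ and rationals $\kappa_0\in[0,1)$ and $\tau_0\in[0,1]$. It is NP-hard to exceed any of the following ratios for $\mathcal P1$ by a positive constant:

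(a) $(1-1/e)\gamma_K(\kappa_0)$, on Top-$K$ instances with $\kappa=\kappa_0$;

(b) $\gamma_K(\kappa_0)$, on Top-$K$ instances with $N=1$ and $\kappa=\kappa_0$;

(c) $\gamma_2(\kappa_0)$, on Top-2 instances with $N=1$, $\tau=0$, and $\kappa_g^{\max}=\kappa_0$;

(d) $\rho(\tau_0)$, on symmetric Top-2 instances with $N=2$ and $\tau=\tau_0$;

(e) $K/(2K-1)$, on instances with $\max_mK_m=K$, $\tau=1$, and $\kappa_g^{\max}=0$.

In (a)–(d), all experts have the same size. The bounds also hold for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof:* Part (a) takes a product of Lemma 1 with a hard coverage instance. The other parts use Lemma 1 alone. See Appendix F. ∎

### B. Discussion of the Guarantees

Table I evaluates the bounds at curvature $1/2$, the value that arises in [1].

**Table I.** Ratios for Top-2 routing at curvature $1/2$, omitting $\varepsilon$.

| Setting | [1] | This paper | Limit under SSEH |
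|---|---|---|---|
| One server | $1/2$ | $2/3$ | $2/3$ |
| Fixed number of servers | $1/4$ | $2/3$ | $2/3$ |
| Any number of servers | $1/4$ | $0.421\ldots$ | $0.421\ldots$ |
| Any number, symmetric links, $\tau\to0$ | $1/4$ | $2/3$ | $2/3$ |

**Remark 1** (The Two Curvatures). For $N>1$, the run-dependent value $\kappa_g^{\max}$ can be smaller than $\kappa$. The comparison with [1] on each individual instance is therefore Theorem 1(c). Up to $\varepsilon$, it multiplies the earlier bound by $4(1-\tau)/(2-\kappa_g^{\max})$. Some use of $\tau$ or $\kappa$ is necessary. By Theorem 3(e), under SSEH no ratio $\alpha(1-\kappa_g^{\max})$ with a constant $\alpha>1/2$ is achievable for all $K$ and $\tau$.

**Remark 2** (The Constant $1/4$). The derivation of $1/4$ in [1] ends with $\kappa_g^{\max}>1/2$, which bounds $(1-\kappa_g^{\max})/2$ from above rather than from below. Theorem 2(a) gives a ratio above $1/4$ on all symmetric instances with $\tau<5/8$. Under SSEH, Theorem 3(d) rules out $1/4$ when $\tau>10/13$.

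## VII. Concluding Remarks

Under SSEH, the approximation threshold of Top-$K$ expert caching at curvature $\kappa$ is $(1-1/e)\gamma_K(\kappa)$. For a fixed number of servers it is $\gamma_K(\kappa)$. For symmetric links it is $\rho(\tau)$ when sizes are equal or the number of servers is fixed.

One symmetric case remains open. With many servers and large experts of unequal sizes, we only place the threshold between $\frac23(1-\tau)$ and $\rho(\tau)$, which differ by the factor $1-\tau/2$. All our results are worst-case guarantees, and we have not evaluated the algorithms on activation traces.

## Appendix A: Proof of Proposition 1

Fix a request and drop the index $q$. The home minimizes $f_n+c_n$ over $\mathcal N$. If $R=\{i\}$, it follows that $r(X)=\max_{n\in Y_i}a_n$, and $a_n=s_n=h_n$. So let $k\ge2$.

*Lower bound.* Send each cached expert $i$ to a server of $Y_i$ that minimizes $f_n+c_n$, choosing the home whenever it lies in $Y_i$. This routing is allowed, so the actual routing is at least as good. In (1), drop the first term and replace each $f_n$ by $j_nf_n$. This gives $r(X)\ge\sum_{i\in R}\max_{n\in Y_i}a_n$.

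*Upper bound.* The indicator in (1) is at most $\sum_nj_n/k$, and $f_n\ge f_nj_n/k$. Hence
$$r(X)\le\sum_nj_ns_n\le\sum_{i\in R}\max_{n\in Y_i}s_n.$$
Since $h_n-a_n=f_n+f_{\rm C}$ and $2\le k\le K$,
$$s_n-a_n=\frac{(k-1)f_n+f_{\rm C}}k\le\Big(1-\frac1K\Big)(h_n-a_n).$$
Thus $s_n\le a_n/K+(1-1/K)h_n$. Taking maxima and summing over requests proves the chain of inequalities.

For feasible $X$ we have $(1-\kappa)H(X)\le G(X)$, so
$$\gamma_K(\kappa)F(X)\le\frac{(1-\kappa)G(X)+(K-1)(1-\kappa)H(X)}{K-\kappa}\le G(X).\qquad∎$$

## Appendix B: Proof of Proposition 2

If expert $i$ belongs to a Top-1 model, then $G_i=H_i$. Otherwise, fix $n$ and $Y\subseteq\mathcal N_i\cap\{1,\dots,n-1\}$. Put $W=\{i\}\times Y$ and $z=(i,n)$. When $i$ is the only cached expert, $F$ equals $G$. Hence
$$F(z\mid W)=G_i(Y\cup\{n\})-G_i(Y).\tag{3}$$
We claim that
$$F\big(z\mid W\cup(V_n\setminus\{z\})\big)\ge H_i(Y\cup\{n\})-H_i(Y).\tag{4}$$

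It suffices to compare the contributions of a request with $i\in R$. They are equal if $k=1$. If $k\ge2$, the other experts of $R$ run at $n$, so $f_n$ is already paid. There are three cases.

1. If $Y=\emptyset$, both contributions equal $h_n$.
2. If $Y$ contains the home, both are zero, because the home has return latency zero.
3. Otherwise, the left contribution is $\big(\min_{n'\in Y}(f_{n'}+c_{n'})-c_n\big)^+$. The right one is $\big(\min_{n'\in Y}c_{n'}-c_n\big)^+$, which is no larger.

Let $\bar\kappa=\max_{n,W}\kappa_n(W)$, and build any subset of $\mathcal N_i$ in increasing server order. By (2)–(4), each increment of $G_i$ is at least $1-\bar\kappa$ times the increment of $H_i$. Summing the increments gives $\kappa\le\bar\kappa$. ∎

## Appendix C: Proof of Theorem 1

Let $G^*$ be the maximum of $G$ over feasible placements. Proposition 1 gives $G^*\ge\gamma_K(\kappa)F(X^*)$ and $F(\hat X)\ge G(\hat X)$. It remains to bound the $G$-value of each candidate.

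*(a)* A separable assignment problem has items, bins, a value for each item in each bin, and a downward-closed family of item sets that fit in each bin. Each item goes to at most one bin. Suppose that packing a single bin, for arbitrary item values, has an approximation scheme. Then a polynomial-time algorithm achieves $1-1/e-\varepsilon$ in expectation [6].

Take the servers as bins and the pairs $(q,i)$ with $i\in R_q$ as items. Item $(q,i)$ has value $w_qa_{qn}$ in bin $n$. A set of items fits in bin $n$ if the distinct experts it names have total size at most $Q_n$. Packing one bin is a knapsack problem in which an expert is worth the sum of the positive values of its items, so it has an approximation scheme.

A feasible placement $X$ yields an assignment of value $G(X)$. Conversely, caching the experts named in each bin turns an assignment into a feasible placement whose $G$-value is no smaller. Hence $\mathbb E\,G(X^{(1)})\ge(1-1/e-\varepsilon)G^*$.

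*(b)* We use the enumeration method of [7]. Let $J=\lceil N/\varepsilon\rceil$. If $E\le J$, enumerate all placements. Otherwise, guess the $J$ experts with the largest values $G_i(Y_i)$ in a maximizer of $G$, together with their sets $Y_i$. The least guessed value $v$ is at most $G^*/J$.

For every other expert $i$, introduce variables $z_{iY}\ge0$ for the sets $Y\subseteq\mathcal N_i$ with $G_i(Y)\le v$, including $Y=\emptyset$. Maximize $\sum_{i,Y}G_i(Y)z_{iY}$ subject to $\sum_Yz_{iY}=1$ for each $i$ and to the $N$ residual capacity constraints. For the correct guess, this optimum plus the guessed values is at least $G^*$.

A basic optimal solution has at most $E-J+N$ positive variables, and each of the $E-J$ experts has at least one. So at most $N$ experts are fractional. Leaving them uncached loses at most $Nv\le\varepsilon G^*$. Thus $G(X^{(2)})\ge(1-\varepsilon)G^*$.

*(c)* Let $p_i'=\sum_{q:i\in R_q}w_qh_q^0$ and $\kappa_1=\kappa_1(\emptyset)\le\kappa_g^{\max}$. For both $k_q=1$ and $k_q\ge2$, the definitions give
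$$a_{qn}\ge(1-\tau)a_q^0,\qquad s_{qn}\le\tfrac12(a_q^0+h_q^0),\qquad0\le h_q^0-h_{q1}\le a_q^0-a_{q1}.\tag{5}$$

By (2)–(4) with $n=1$ and $Y=\emptyset$, we have $G_i(\{1\})\ge(1-\kappa_1)H_i(\{1\})$. For Top-1 models this holds trivially. The last part of (5) now gives
$$p_i\ge G_i(\{1\})+\big(p_i'-H_i(\{1\})\big)\ge(1-\kappa_1)p_i'.$$
Let $I^*$ be the set of experts cached in $X^*$. By Proposition 1 and (5),
$$F(X^*)\le\tfrac12\sum_{i\in I^*}(p_i+p_i').\tag{6}$$
Therefore $\sum_{i\in I^*}p_i\ge\gamma_2(\kappa_1)F(X^*)$.

Keeping one copy of each expert of $I^*$ gives a feasible multiple knapsack solution. That problem has a polynomial-time approximation scheme for arbitrary capacities and any number of knapsacks [8]. By the first part of (5),
$$G(X^{(3)})\ge(1-\tau)(1-\varepsilon)\sum_{i\in I^*}p_i.\tag{7}$$
The claim follows because $\gamma_2$ is decreasing. ∎

## Appendix D: Proof of Theorem 2

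*(a)* Symmetry gives $p_i'\le2p_i$. Now apply (6) and (7).

*(b)* Fix a request and scale its latencies so that $f_{\rm C}=c_{\rm C}=1$. Write $d_n=f_n=c_n\le\tau/2$. Then
$$\begin{aligned}k\ge2:&\quad a_n=1-2d_n,\qquad s_n=(1+1/k)(1-d_n)\le\tfrac32(1-d_n),\\ k=1:&\quad a_n=s_n=2(1-d_n).\end{aligned}\tag{8}$$
Hence $a_n\ge\rho(\tau)s_n$, and so $G^*\ge\rho(\tau)F(X^*)$. The candidate $X^{(2)}$ gives the claim.

*(c)* If all sizes are equal, first round each $Q_n$ down to a multiple of that size. Solve the linear program
$$\max\sum_qw_q\sum_{i\in R_q}\sum_ns_{qn}y_{qin}\quad\text{s.t.}\quad\sum_ny_{qin}\le1,\quad0\le y_{qin}\le x_{in}\le1,\quad\sum_ib_ix_{in}\le Q_n,$$
with $x_{in}=0$ for $n\notin\mathcal N_i$. Its value is at least $S(X^*)\ge F(X^*)$.

*Rounding.* Following [9], lay the masses $x_{in}$ of each server end to end in nonincreasing order of size, and cut them into slots of unit mass. Only the last slot may be incomplete. This defines a weighted bipartite graph between experts and slots. Dependent rounding [10] selects a random edge set in polynomial time with three properties:

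- Each edge is selected with probability equal to its weight.
- Each vertex has degree equal to the floor or the ceiling of its fractional degree.
- For any set of edges at one vertex, the probability that none is selected is at most its value under independent selection.

Cache each expert on the servers whose slots it receives. The three properties imply, for all $Z\subseteq\mathcal N$,
$$\Pr[Y_i\ne\emptyset]=\min\Big\{1,\sum_nx_{in}\Big\},\qquad\Pr[Y_i\cap Z\ne\emptyset]\ge1-e^{-\sum_{n\in Z}x_{in}}.$$

*Value.* Fix $q$ and $i\in R_q$, write $y_n=y_{qin}$, and scale as in (8). The two probabilities above are at least $\sum_ny_n$ and $\frac12\sum_{n\in Z}y_n$, respectively. For $k\ge2$, every $a_n$ lies in $[1-\tau,1]$, so
$$\begin{aligned}\mathbb E\max_{n\in Y_i}a_n&=(1-\tau)\Pr[Y_i\ne\emptyset]+\int_{1-\tau}^1\Pr[\exists n\in Y_i:a_n>t]\,dt\\&\ge\sum_ny_n\Big(1-\frac\tau2-d_n\Big)\\&\ge\frac{1-\tau}{1-\tau/2}\sum_ny_n(1-d_n)\ \ge\ \rho(\tau)\sum_ny_ns_n.\end{aligned}$$
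The second inequality uses $d_n\le\tau/2$. For $k=1$, the expectation is at least $(2-\tau)\sum_ny_n\ge(1-\tau/2)\sum_ny_ns_n$, and $1-\tau/2\ge\rho(\tau)$. Summing gives $\mathbb E\,G\ge\rho(\tau)F(X^*)$.

*Feasibility.* Each slot receives at most one expert. With equal sizes, the placement is therefore feasible. In general, the expert in any slot after the first is no larger than the fractional load of the preceding slot. So server $n$ has load $\Lambda\le(1+\beta)Q_n$.

If $\Lambda>Q_n$, arrange its experts as arcs of lengths $b_i$ on a circle of circumference $\Lambda$. Delete those that meet a uniformly random arc of length $\Lambda-Q_n$. This restores feasibility and deletes any given copy with probability at most $(b_i+\Lambda-Q_n)/\Lambda\le2\beta$. Each term of $G$ keeps its maximizing copy with probability at least $1-2\beta$. Since $F\ge G$, the claim follows. ∎

## Appendix E: Proof of Lemma 1

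For a weighted graph on a vertex set $V$, let $\mu$ be its stationary distribution and $(v_0,v_1)$ a random edge. We use Theorem 3.5 of [15]. Under SSEH, for all sufficiently small $\nu>0$, all $D\in\mathbb N$, and all $\zeta>0$, it is NP-hard to distinguish these cases:

- *Yes:* There are disjoint sets $P_1,\dots,P_D$ with $\mu(P_t)=1/D$ and $\Pr[v_0\in P_t,\,v_1\notin P_t]\le2\nu/D$.
- *No:* Every $P\subseteq V$ satisfies $\Pr[v_0,v_1\in P]\le\Gamma(\mu(P))+\zeta$.

Here $\Gamma(x)$ is the probability that two standard Gaussians with correlation $1-\nu/2$ both fall in the upper tail of measure $x$. It is increasing, and $\Gamma(x)/x\to0$ as $x\to0$.

Choose a small $\nu\le\eta/(2K)$ and put $\xi=\eta/(4K^2)$. Then choose $D$ so large that
$$Q\le\eta,\qquad4Q/\xi\le1/2,\qquad\Gamma(4Q/\xi)\le\xi Q.$$
Finally, set $\zeta=\xi Q$.

*Construction.* Let $L=\lceil D|V|/\eta\rceil$, and make $\lceil L\mu(v)\rceil$ copies of each vertex $v$. Let $\Omega$ consist of all pairs of a copy and an index in $\{1,\dots,K\}$. Draw $v_0\sim\mu$ and independent random neighbors $v_1,\dots,v_K$ of $v_0$. For each $j$, put into $R$ an independent uniform copy of $v_j$, paired with $j$. Then $|R|=K$ and $0<\Pr[i\in R]\le1/L$. The distribution has polynomial size because $K$ is fixed.

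*Yes case.* Let $\Omega_t$ contain all pairs that come from $P_t$. Then $\|\Omega_t\|\le K(1/D+|V|/L)\le Q$. A union bound gives
$$\Pr[R\subseteq\Omega_t]\ge(1-2K\nu)/D\ge(1-\eta)/D.$$

*No case.* Let $\|Z\|\le2Q$. Let $\varphi(v)$ be the fraction of the copies of $v$ that occur in $Z$ with some index, and let $\psi(v)=\mathbb E[\varphi(v_1)\mid v_0=v]$. Then $\mathbb E\psi=\mathbb E\varphi\le2Q$. By Markov's inequality, $P=\{\varphi>\xi\}\cup\{\psi>\xi\}$ has measure at most $4Q/\xi$. Hence
$$\mathbb E\psi^2=\mathbb E[\psi(v_0)\varphi(v_1)]\le\xi\,\mathbb E\varphi+\xi\,\mathbb E\psi+\Pr[v_0,v_1\in P]\le6\xi Q.$$
The members of $R$ are independent given $v_0$, so $\pi(Z)\le\binom K2\mathbb E\psi^2\le\eta Q$. ∎

## Appendix F: Proof of Theorem 3

We treat $\Omega$ from Lemma 1 as a one-layer model. Its experts have size $1/L$, and its activated set is $R$. Users store no experts. In each part, the ratio of the No bound to the Yes bound tends to the stated value as $\eta\to0$. Since $F$ is computable in polynomial time for fixed $K$, a better randomized algorithm would also distinguish the two cases.

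### 1) Part (a)

We use the following form of Feige's theorem [17, Proposition 3.2]. Fix $\lambda>1$ and $0<\eta<1/e$. Given an integer $k$ and subsets $A_\ell$, $\ell\in\mathbb Z_M$, of a universe $\Theta$, each of size $|\Theta|/k$, it is NP-hard to distinguish these cases:

- *Yes:* Some sets $A_{\ell_1},\dots,A_{\ell_k}$ cover $\Theta$.
- *No:* Any $x\le\lambda k$ sets cover at most a fraction $1-e^{-x/k}+\eta$ of $\Theta$.

With $\lambda=\ln(1/\eta)$, the No bound holds for every $x$, because it exceeds $1$ when $x>\lambda k$. Apply this reduction and that of Lemma 1 to the same SAT formula. The two outputs are then both Yes instances or both No instances.

*Construction.* Each model $m\in\mathbb Z_M$ is a separate copy of $\Omega$. For each $(\omega,m)\in\Theta\times\mathbb Z_M$, one user requests only model $m$ and has a private home of capacity zero. The storage servers are the triples
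$$(g,\ell,t)\in\{1,\dots,k\}\times\mathbb Z_M\times\{1,\dots,D\},$$
each of capacity $Q$. Their total capacity is $(1+\eta)kMK$.

Server $(g,\ell,t)$ is *near* user $(\omega,m)$ if $\omega\in A_{\ell+m}$. A near server has $(f,c)=(\kappa_0,0)$, and the home has $(0,0)$. All other servers and the cloud have $(0,1)$.

On storage servers, $(a,h)$ is $(1-\kappa_0,1)$ or $(0,0)$. Hence $\kappa=\kappa_0$. Formula (1) becomes
$$r=\sum_{n\text{ near},\ j_n>0}\big[(1-\kappa_0)j_n+\kappa_0(j_n-1)\big].\tag{9}$$
The objective $F$ is the expectation of $r$ over independent $\omega$, $m$, and $R$, with $\omega$ and $m$ uniform.

*Yes case.* Let server $(g,\ell,t)$ cache the part $\Omega_t$ of model $\ell_g-\ell$. For a user $(\omega,m)$, choose $g$ with $\omega\in A_{\ell_g}$. For every $t$, server $(g,\ell_g-m,t)$ is near this user and holds the part $\Omega_t$ of model $m$. With probability at least $1-\eta$, one of these servers holds all of $R$. Thus
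$$F(X^*)\ge(1-\eta)(K-\kappa_0).\tag{10}$$

*No case.* A server may split its storage among many models, so we need to bound $\pi$ on very small sets. We claim that there is $B\subseteq\Omega$ with $\|B\|<Q$ such that
$$\pi(Z)\le\eta\|Z\|\quad\text{for all }Z\subseteq\Omega\setminus B\text{ with }\|Z\|\le Q.\tag{11}$$
Start from $B=\emptyset$, and add violating sets $Z$ to $B$ while any exist. Since $\pi$ is superadditive on disjoint sets, $\pi(B)>\eta\|B\|$ after each addition. If $\|B\|$ ever reached $Q$, then at the first such step $\|B\|<2Q$ and $\pi(B)>\eta Q$. This contradicts the No case of Lemma 1, and the claim follows.

Fix a feasible placement. Let $Z_{nm}\subseteq\Omega$ be the experts of model $m$ on server $n$. Let $I$ count the experts of $R$ that have a copy near the user. Since $j-1\le\binom j2$ for $j\ge1$, (9) gives
$$r\le(1-\kappa_0)I+K\,\mathbb I(R\cap B\ne\emptyset)+\sum_{n\text{ near}}\binom{|R\cap(Z_{nm}\setminus B)|}2.\tag{12}$$
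We bound the expectations of the three terms.

For the first term, let $x_{mi}$ be the number of copies of expert $i$ of model $m$. The elements $\omega$ for which one of these copies is near $(\omega,m)$ form a union of at most $x_{mi}$ sets $A_\ell$. The weights $\Pr[i\in R]/(KM)$ on the pairs $(m,i)$ sum to one. Under these weights, the mean of $x_{mi}$ is at most
$$\frac1{KM}\sum_{m,i}\frac{x_{mi}}L\le(1+\eta)k.$$
The coverage bound and Jensen's inequality give
$$\mathbb EI\le K\big(1-e^{-(1+\eta)}+\eta\big)\le K(1-1/e+2\eta).$$

The second term has expectation at most $K\|B\|\le K\eta$.

For the third term, each storage server is near exactly a $1/k$ fraction of the users of each model. By (11), its expectation is
$$\frac1{kM}\sum_{n,m}\pi(Z_{nm}\setminus B)\le\frac\eta{kM}\sum_{n,m}\|Z_{nm}\|\le2K\eta.$$

Therefore $F(X^*)\le K[(1-\kappa_0)(1-1/e)+5\eta]$. Comparing with (10) proves (a).

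### 2) Parts (b)–(d)

Take one user, the model $\Omega$, and one server of capacity $Q$ with latencies $(f,c)$ and gains $a$ and $s$. Any other server has capacity zero. In the Yes case, caching $\Omega_1$ gives
$$F(X^*)\ge\frac{1-\eta}DKs=\frac{1-\eta}{1+\eta}Qs.$$

In the No case, let $Z$ be the cached set and $j=|R\cap Z|$. Formula (1) gives $r\le aj+(f+f_{\rm C})\binom j2$. Since $\mathbb Ej\le\|Z\|\le Q$,
$$F(X^*)\le\big(a+\eta(f+f_{\rm C})\big)Q.$$
So it is hard to exceed $a/s$. The following choices prove the three parts.

| Part | Routing | Storage server | $(f,c)$ | $(f_{\rm C},c_{\rm C})$ | $a$ | $s$ |
|---|---|---|---|---|---|---|
| (b) | Top-$K$ | home | $(\kappa_0,0)$ | $(0,1)$ | $1-\kappa_0$ | $1-\kappa_0/K$ |
| (c) | Top-2 | home | $(0,0)$ | $(\kappa_0,1-\kappa_0)$ | $1-\kappa_0$ | $1-\kappa_0/2$ |
| (d) | Top-2 | not the home | $(\tau_0/2,\tau_0/2)$ | $(1,1)$ | $1-\tau_0$ | $\frac32(1-\tau_0/2)$ |

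In (b) and (c), $h=1$, so both curvatures equal $\kappa_0$. In (d), the home has latencies $(0,0)$.

### 3) Part (e)

Take one user whose home is server 1, with capacity $\|\Omega\|$ and latencies $(0,0)$. Add $D$ servers with capacity $Q$ and latencies $(1,0)$. The cloud has latencies $(0,1)$, so $\tau=1$.

Up to a common normalization, the model $\Omega$ has weight $1$. A second, Top-1 model has weight $K-\eta$ and a single expert of size $\|\Omega\|$. Since $\|\Omega\|\ge K>Q$, this expert fits only on server 1.

The first subproblem of [1] is modular. Its unique optimum caches all of $\Omega$, with value $K$. All later marginal gains of experts in $\Omega$ are then zero, so $\kappa_g^{\max}=0$.

In the Yes case, put the large expert on server 1 and the sets $\Omega_t$ on the other servers. This gives $F(X^*)\ge K-\eta+(1-\eta)(K-1)$.

In the No case, server 1 contributes at most $K$. Any other server, holding a set $Z$, contributes at most $\pi(Z)\le\eta Q$. Hence $F(X^*)\le K+D\eta Q\le K+2K\eta$. The ratio tends to $K/(2K-1)$. ∎

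## References

[1] Q. Chen, X. Chen, and K. Huang, "SlimCaching: Edge caching of mixture-of-experts for distributed inference," arXiv:2507.06567, 2025.

[2] Q. Liu *et al.*, "Director: Accelerating distributed MoE serving via online proactive expert placement," arXiv:2607.08782, 2026.

[3] Z. Wang, H. Yang, M. Sheng, K. B. Letaief, and K. Huang, "SpaceMoE: Realizing distributed mixture-of-experts inference over space networks," arXiv:2605.00515, 2026.

[4] Z. Huang, Q. Lou, and T. Xiao, "Mixture-of-experts serving," arXiv:2607.17880, 2026.

[5] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, vol. 36, pp. 416–431, 2011.

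[7] A. M. Frieze and M. R. B. Clarke, "Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses," *Eur. J. Oper. Res.*, vol. 15, 1984.

[8] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, 2005.

[9] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[10] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, pp. 324–360, 2006.

[11] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *Proc. VLDB Endow.*, vol. 9, 2015.

[12] W. Bai and J. Bilmes, "Greed is still good: Maximizing monotone submodular+supermodular (BP) functions," in *Proc. ICML*, 2018.

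[13] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.

[14] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *Proc. STOC*, 2010.

[15] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *Proc. CCC*, 2012; arXiv:1011.2586.

[16] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, 1998.

[17] T. Ezra, M. Feldman, and M. Schlesinger, "On the (in)approximability of combinatorial contracts," in *Proc. ITCS*, 2024; arXiv:2311.18425.

[18] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.
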